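# Greed Is Good, but Not Rigid: Almost-Matroids Far from Every Extendible System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms are commonly analyzed for three nested classes of constraints: intersections of $k$ matroids, $k$-extendible systems and $k$-systems. The inclusions are strict, but the standard separating examples fall into the smallest class once a constant factor error is allowed. We ask whether this always happens, and show that it does not. For every $\varepsilon>0$ we construct a $(1+\varepsilon)$-system on $n$ elements whose rank function no $K$-extendible system approximates within a factor better than $n^{\Omega_\varepsilon(1/\log 2K)}$. Thus, a constraint on which greedy is nearly optimal for every linear objective can be polynomially far from every matroid. We also construct $2$-extendible systems that no intersection of $n^{\Omega(1)}$ matroids approximates within $n^{\Omega(1)}$. Both bounds allow the approximating system to be random and to use several copies of each element. Finally, we show that the optimal guarantee for matroids survives even though their structure does not. We give an algorithm for maximizing a monotone submodular function over a $(1+\varepsilon)$-system whose approximation ratio tends to $e/(e-1)$ as $\varepsilon\to0$. The classical guarantee is $2+\varepsilon$.

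**Keywords:** $k$-systems, $k$-extendible systems, matroid intersection, submodular maximization

## 1 Introduction

The greedy algorithm maximizes every non-negative linear function over an independence system exactly when the system is a matroid. It is a $k$-approximation for every such function exactly when the system is a $k$-system (Jenkyns, 1976; Korte and Hausmann, 1978). Many algorithms need more structure than this. For example, SampleGreedy of Feldman, Harshaw and Karbasi (2017) is faster and has a better ratio than their RepeatedGreedy, but its guarantee is for the smaller class of $k$-extendible systems. Algorithms for intersections of $k$ matroids assume still more.

It is natural to try to remove such assumptions by replacing the constraint with a similar one from the smaller class. This works for the familiar examples.

- The planar subgraphs of a simple graph are the usual example of a $k$-system that is not extendible. Replacing them by forests changes every rank by a factor of at most $3$.
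- Matchings in general graphs are $2$-extendible, and are not an intersection of boundedly many matroids. However, orient the edges arbitrarily and require distinct heads and distinct tails. The result is an intersection of two matroids, and again every rank changes by a factor of at most $3$.
- The hard $k$-extendible systems of Feldman et al. (2017) are within a factor of $k$ of a uniform matroid.

We ask whether this is a general phenomenon: *are the three classes the same up to factors depending only on $k$?* A positive answer would be a structure theorem, saying that greedy does well only on constraints resembling an intersection of a few matroids. We call the factor by which the ranks change the *distortion*.

Our main result is that the answer is negative, even arbitrarily close to $k=1$, where all three classes consist of the matroids. There are $(1+\varepsilon)$-systems whose distortion from every $K$-extendible system is polynomial in the size $n$ of the ground set, for every constant $K$. In particular, passing to an extendible subsystem before seeing the objective, in order to run SampleGreedy on it, can cost a polynomial factor. Our second result shows that the other gap in the hierarchy is polynomial as well, even when polynomially many matroids are allowed.

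These results suggest that algorithms for matroids might break down as soon as $k$ exceeds $1$. For monotone submodular objectives the known guarantees indeed jump there, from $e/(e-1)\approx1.582$ (Călinescu et al., 2011) to $k+1>2$ (Fisher et al., 1978). Feldman et al. (2017) point out that the ratio $(1-e^{-1/k})^{-1}$, which has no jump, is attainable by *fractional* solutions. Our third result is an algorithm, MixingGreedy, showing that there is no jump for integral solutions either. Table 1 summarizes the results.

**Table 1: Summary of results.**

| Problem | Previously known | This paper |
|---|---|---|
| $(1+\varepsilon)$-systems versus $K$-extendible systems | $k$-systems form a strictly larger class | distortion $n^{\Omega_\varepsilon(1/\log 2K)}$ |
| $2$-extendible systems versus intersections of $K$ matroids | exact representation needs unbounded $K$ | distortion $n^{\Omega(1)}$, even for $K=n^{\Omega(1)}$ |
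| Monotone submodular maximization over a $(1+\varepsilon)$-system | $2+\varepsilon$ | $\frac e{e-1}+O(\varepsilon^{1/3}\log\frac1\varepsilon)$ |

**Organization:** Section 2 reviews related work, and Section 3 states our results formally. Section 4 separates $k$-systems from extendible systems. Section 5 presents and analyzes MixingGreedy. Appendix A separates extendible systems from matroid intersections.

## 2 Related Works

Extendible systems were introduced by Mestre (2006). Feldman et al. (2023) survey the hierarchy and its strictness, and Fekete et al. (2003) study how many matroids are needed to represent matchings exactly. Recent work also distinguishes the classes algorithmically. Feldman and Ward (2026) and Singer and Thiery (2026) improve on greedy by a constant factor for matroid intersections, which the hardness results of Feldman et al. (2017) rule out for extendible systems. Aggarwal (2026) separates $k$-systems from $k$-extendible systems in random-order streams by an additive constant. These differences are bounded for fixed $k$, so they do not answer our question. We are not aware of earlier work that poses it.

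Closest to our question is the substitutability index of Milgrom (2017), studied further by de Vries and Vohra (2019). It measures how well an independence system is approximated by a single matroid contained in it. Our notion of distortion is the usual one for comparing classes of valuations. For example, Dobzinski et al. (2021) prove a gap of $\Omega(\log n/\log\log n)$ between submodular and gross substitutes valuations. Their proof, like our Lemma 2, accumulates value over levels of geometrically growing size.

We borrow several ideas. Balcan and Harvey (2018) construct matroids by placing capacities on a sparse random set system, correcting for overlaps, and truncating. Both of our constructions use sparsity and truncation in this way, and the one in Appendix A is a variant of theirs. Lemma 4 is a local sparsity property of random graphs of the kind used by Arora et al. (2006). The potential function of MixingGreedy is a discretization of that of Filmus and Ward (2014). Its first step is the greedy splitting of Buchbinder et al. (2019) and Buchbinder and Feldman (2024).

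## 3 Preliminaries and Main Results

### 3.1 Preliminaries

We write $A+e$ for $A\cup\{e\}$, $[m]$ for $\{1,\dots,m\}$, $z^+$ for $\max\{z,0\}$, and $f(X\mid A)$ for $f(X\cup A)-f(A)$. An *independence system* $(\mathcal N,\mathcal I)$ is a finite set together with a non-empty, downward closed family of its subsets. A *base* of $X\subseteq\mathcal N$ is a maximal independent subset of $X$. The *rank* $\rho(X)$ is the largest size of a base of $X$.

**Definition 1.** For real $k\ge1$, an independence system is a *$k$-system* if $\rho(X)\le k|A|$ for every $X\subseteq\mathcal N$ and every base $A$ of $X$.

**Definition 2.** For an integer $K\ge1$, an independence system is *$K$-extendible* if, whenever $A\subseteq B\in\mathcal I$, $e\notin B$ and $A+e\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le K$ satisfies $(B\setminus Y)+e\in\mathcal I$.

Since we prove lower bounds, we use a permissive notion of approximation.

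**Definition 3.** A *surrogate* for $(\mathcal N,\mathcal I)$ from a class $\mathcal C$ is a random pair consisting of a system $(\mathcal N',\mathcal I')\in\mathcal C$, with rank function $\rho'$, and a map $\pi\colon\mathcal N'\to\mathcal N$. It has *distortion* at most $D$ if, for some constant $\lambda>0$, the function $\varphi(X)=\lambda\,\mathbb E[\rho'(\pi^{-1}(X))]$ obeys
$$\rho(X)\le\varphi(X)\le D\rho(X)\qquad\text{for all }X\subseteq\mathcal N .$$

We think of $\pi^{-1}(e)$ as the copies of $e$. The simplest surrogate is a fixed system on $\mathcal N$, with $\pi$ the identity. It need not contain $\mathcal I$ or be contained in it. Moreover, $\rho(X)$ is the optimum of a linear objective with $0/1$ coefficients. Hence, a surrogate that preserves the optima of all linear objectives up to a factor of $D$ has distortion at most $D$.

### 3.2 Main Contributions

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. For every $\varepsilon\in(0,1]$ and $n\ge64$ there is a $(1+\varepsilon)$-system on $n$ elements such that, for every $K\ge1$, every $K$-extendible surrogate for it has distortion at least*
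$$\tfrac12\,n^{\gamma\varepsilon^3/\log(2K/\varepsilon)} .$$

For fixed $\varepsilon$, constant $K$ therefore forces polynomial distortion, and constant distortion forces polynomial $K$. The bound for $K=1$ also holds when $\varphi$ is an arbitrary monotone submodular function.

**Theorem 2.** *For infinitely many $n$ there is a $2$-extendible system on $n$ elements for which every surrogate from the class of intersections of fewer than $n^{1/55}$ matroids has distortion at least $n^{1/55}/186$.*

We have not optimized the exponents. We do not know whether the exponent in Theorem 1 can be made independent of $K$.

**Theorem 3.** *Let $\varepsilon\in(0,1/2]$. Given oracle access to a non-negative monotone submodular function $f$ and a $(1+\varepsilon)$-system, a randomized algorithm running in time $\mathrm{poly}(n,1/\varepsilon)$ finds an independent set of expected value at least*
$$\bigl(1-1/e-O(\varepsilon^{1/3}\log(1/\varepsilon))\bigr)\cdot\max_{S\in\mathcal I}f(S).$$

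This improves on the greedy guarantee for all sufficiently small $\varepsilon$. The limit $1-1/e$ is optimal already for uniform matroids (Nemhauser and Wolsey, 1978).

## 4 Nested Grids: An Almost-Matroid Far from Extendible Systems

In this section we prove Theorem 1. The building block is a $d$-dimensional grid whose axis-parallel lines serve as elements. If certain families of parallel lines are independent, an extendible system must give rank nearly $d$ to the $d$ lines through a typical point. A $(1+\varepsilon)$-system, in contrast, can give them rank $d-1$.

Nesting the grid $h$ times raises this gap to the power $h$. The difficulty is to keep the parameter $1+\varepsilon$ from growing with $h$ as well. We achieve this by gluing the grids along a locally sparse graph, so that each element of a base is charged at only one level.

### 4.1 A Single Grid

The next lemma is the only property of extendible systems that we use.

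**Lemma 1.** *The function $\varphi$ of a $K$-extendible surrogate obeys, for all sets $Z,W_1,\dots,W_m$,*
$$\sum_{i=1}^m\varphi(Z\cup W_i)\ \ge\ (m-K)\,\varphi(Z)+\varphi(W_1\cup\dots\cup W_m).\tag{1}$$

*Proof.* The inequality is linear, and preimages commute with unions. It thus suffices to prove it for the rank function of a $K$-extendible system. Let $C\subseteq Z$ and $B\subseteq\bigcup_iW_i$ be independent sets of maximum size. Insert the elements of $C$ into $B$ one at a time using Definition 2, never removing those already inserted. Each insertion costs at most $K$ elements of $B$, where an inserted element that is already present counts as a cost of one. We obtain $B'\subseteq B\setminus C$ such that $C\cup B'$ is independent and $|B'|\ge|B|-K|C|$. The left side of (1) is at least $\sum_i(|C|+|B'\cap W_i|)\ge m|C|+|B'|$. ∎

Monotone submodular functions obey (1) with $K=1$, which justifies the remark after Theorem 1.

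Let $P=[m]^d$ be the set of *points*, where $m>K$. A *line of direction $\ell$* consists of $m$ points that agree outside coordinate $\ell$. Its *prefix* is its first $\ell-1$ coordinates, and its *suffix* is its last $d-\ell$ coordinates. We partition the lines in two ways.

- A *block* consists of all lines with a given direction and suffix. A block of direction $\ell$ has $m^{\ell-1}$ lines.
- A *class* consists of all lines with a given direction and prefix.

A block and a class share at most one line. A point lies on at most one line of any block or class.

**Lemma 2.** *Let $\varphi\ge0$ obey (1), and assign a set $X_L$ to every line $L$. Let $a$ be a uniformly random point, and $\beta_\ell$ a uniformly random block of direction $\ell$. Then*
$$\mathbb E\,\varphi\Bigl(\bigcup_{L\ni a}X_L\Bigr)\ \ge\ \Bigl(1-\frac Km\Bigr)\sum_{\ell=1}^d\frac1{m^{\ell-1}}\,\mathbb E\,\varphi\Bigl(\bigcup_{L\in\beta_\ell}X_L\Bigr).$$

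*Proof.* For $0\le\ell\le d$ and $\sigma\in[m]^{d-\ell}$, let $W_\sigma$ be the union of $X_L$ over the lines of direction greater than $\ell$ that contain a point ending with $\sigma$. Let $w_\ell$ be the average of $\varphi(W_\sigma)/m^\ell$ over these $\sigma$. The left side of the lemma is $w_0$, and $w_d\ge0$.

Fix $\ell\ge1$ and $\sigma\in[m]^{d-\ell}$. Let $Z_\sigma$ be the union of $X_L$ over the block with direction $\ell$ and suffix $\sigma$. For $i\in[m]$ we have $W_{(i,\sigma)}=Z_\sigma\cup W'_i$, where $W'_i$ is the contribution of the directions greater than $\ell$. Furthermore, $\bigcup_iW'_i=W_\sigma$. Applying (1), dividing by $m^\ell$ and averaging over $\sigma$ gives
$$w_{\ell-1}\ge(1-K/m)\,\mathbb E[\varphi(Z_\sigma)]/m^{\ell-1}+w_\ell .$$
The lemma follows by summing over $\ell$. ∎

The classes have a different role. Limiting them prevents a few lines from meeting in many points.

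**Lemma 3.** *Give the lines non-negative integer weights $x_L$ whose sum over every class is at most an integer $z$. Then, for every $T\subseteq P$,*
$$\sum_{a\in T}\sum_{L\ni a}x_L\le z|T|+\sum_Lx_L .$$

*Proof.* Take $x_L$ copies of each line $L$, and split the copies into $z$ families, each having at most one line from every class. We claim that the incidence graph between the points and one family is a forest.

Suppose that it has a cycle, and let $\ell$ be the smallest direction on the cycle. All points of the cycle agree on their first $\ell-1$ coordinates. Its lines of direction $\ell$ therefore lie in one class, so there is only one of them. Thus, coordinate $\ell$ changes exactly once around the cycle, which is impossible.

Consequently, a family $\mathcal F$ has at most $|T|+|\mathcal F|$ incidences with $T$. Summing over the families proves the lemma. ∎

### 4.2 The Construction

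Fix $\varepsilon$, $K$ and an integer $h\ge1$, and set
$$b=\lceil32/\varepsilon\rceil,\quad c=3b,\quad d=c+1,\quad m=2Kd,\quad q=|P|=m^d,\quad M=q^{4bh}.$$
The grid has at most $q$ lines, and hence at most $q$ blocks.

**The gluing graph.** For every sequence $\tau$ of blocks of length $0\le|\tau|\le h$, take a separate set $V_\tau$ of $Mq^{h-|\tau|}$ *nodes*. For $|\tau|<h$ and every block $\beta$, choose a bijection
$$V_\tau\to V_{\tau\beta}\times P,\qquad u\mapsto(u^\beta,\,p(u,\beta)).$$
Join $u$ to $u^\beta$ by an edge, with $u$ as its *upper* and $u^\beta$ as its *lower* endpoint. Every node has at most $q$ edges going up and at most $q$ going down. There are at most $(h+1)Mq^h$ nodes.

**Lemma 4.** *Let $Q=2q^{2h}$ and $\eta=1/(bh)$. The bijections can be chosen so that the following holds. Given non-negative weights on at most $Q$ edges, we can let each node* hold *at most one incident edge, with no edge held twice, so that the edges that are not held carry at most an $\eta$ fraction of the weight.*

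*Proof.* Choose the bijections uniformly and independently. We first show that, with positive probability, every set $E$ of at most $Q$ edges has at least $(1-\eta)|E|$ endpoints.

If some set violates this, then so does a connected one. Say it has $j$ edges and $v$ nodes, so that $j-v\ge x_j:=\lfloor\eta j\rfloor+1$. Some walk of length $2j$ within this set traverses all its edges. Call a step a *collision* if it uses a new edge and arrives at a node visited before. The walk has $j-(v-1)\ge x_j+1$ collisions.

A walk is specified by its first node and one label per step: a block for a step down, or a point for a step up. Fix these data, and reveal the bijections as the walk needs them. Given the past, a step is a collision with probability at most $2Qq/(Mq-2Q)\le4Q/M$. There are at most $(2q)^{2j}$ label sequences and $4^j$ choices of collision steps, and $j<bhx_j$. A violation thus has probability at most
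$$(h+1)Mq^h\sum_{j=1}^{Q}\frac{4Q}{M}\Bigl(\frac{4Q\,(4q)^{2bh}}{M}\Bigr)^{x_j}\le\frac{16(h+1)q^hQ^3(4q)^{2bh}}{M}\le\frac{q^{8h+3bh}}{q^{4bh}}<1 .$$
Here we used $q\ge256$ and $b\ge32$, which also make the base of the power smaller than $1$.

Fix bijections with no violation. The edge sets that can be matched to distinct endpoints form a transversal matroid. By the deficiency form of Hall's theorem, every set $E$ of at most $Q$ edges has rank at least $(1-\eta)|E|$ in it. The greedy algorithm for this matroid therefore keeps at least a $1-\eta$ fraction of the edges above every weight threshold, and so at least a $1-\eta$ fraction of the weight. ∎

**The ground set.** A *site* is a tuple $s=(u;L_1,\dots,L_i)$ with $u\in V_{\beta_1\cdots\beta_i}$ and $L_j\in\beta_j$ for all $j$. Its *node* is $u$, and its *height* is $h-i$. The ground set $\mathcal N$ consists of the sites of height $0$. Hence, $|\mathcal N|\le Mq^h\le q^{5bh}$.

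**The constraints.** For every site $s$ and point $a$ we define a set $[s,a]\subseteq\mathcal N$, called a *box*. If $s$ has height $0$, then $[s,a]=\{s\}$. Otherwise, let $s=(u;L_1,\dots,L_i)$. For a line $L$ in a block $\beta$, write $[s,L]$ for the box
$$[s,L]=\bigl[(u^\beta;L_1,\dots,L_i,L),\ p(u,\beta)\bigr].$$
For a point $a$ and a class $\kappa$, define
$$[s,a]=\bigcup_{L\ni a}[s,L],\qquad[s,\kappa]=\bigcup_{L\in\kappa}[s,L].$$
We call $[s,\kappa]$ a *bundle*. Boxes and bundles together are the *constraints*. A constraint is identified by its site and its point or class, and has the height of its site. Its *lines* are those appearing in its union, and its *children* are the corresponding boxes $[s,L]$.

The line sequence of every element of $[s,L]$ begins with $L_1,\dots,L_i,L$. Thus, for fixed $s$, the sets $[s,L]$ are pairwise disjoint.

A box of height $j$ has *capacity* $c^j$, and a bundle of height $j$ has capacity $bc^{j-1}$. A set $S\subseteq\mathcal N$ is independent if
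$$|S|\le q^h\quad\text{and}\quad|S\cap F|\le\operatorname{cap}(F)\text{ for every constraint }F.$$

**Lemma 5.** *Every $K$-extendible surrogate for this system has distortion $D\ge(1+\frac1{6b})^h$.*

*Proof.* For a node $u$ and a point $a$, let $X(u,a)$ be the union of the boxes $[s,a]$ over all sites $s$ with node $u$. If $u\in V_\tau$ and $\tau=\beta_1\cdots\beta_i$, the number of these sites is $\|\tau\|:=\prod_j|\beta_j|$. Let $\Phi(\tau)$ be the average of $\varphi(X(u,a))/\|\tau\|$ over $(u,a)\in V_\tau\times P$. For the empty sequence, $X(u,a)$ is a single box, so $\Phi(\varnothing)\le Dc^h$.

Suppose that $|\tau|=h$. Then $X(u,a)$ consists of $\|\tau\|\le q^h$ elements, all with the same sequence of blocks. A constraint has at most one line in each block. By induction on its height, it contains at most one of these elements. Hence, $X(u,a)$ is independent, and $\Phi(\tau)\ge1$.

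Now suppose that $|\tau|<h$, and fix $u\in V_\tau$. Let $X_L$ be the union of $[s,L]$ over the sites with node $u$. Then
$$\bigcup_{L\ni a}X_L=X(u,a)\qquad\text{and}\qquad\bigcup_{L\in\beta}X_L=X(u^\beta,p(u,\beta)).$$
When $u$ is uniform, $(u^\beta,p(u,\beta))$ is uniform in $V_{\tau\beta}\times P$. Averaging Lemma 2 over $u$ therefore gives
$$\Phi(\tau)\ge(1-K/m)\sum_{\ell=1}^d\mathbb E\,\Phi(\tau\beta_\ell).$$
Since $(1-K/m)d=c+\frac12$, induction yields $\Phi(\varnothing)\ge(c+\frac12)^h$. Comparing the two bounds on $\Phi(\varnothing)$ proves the lemma. ∎

### 4.3 The Construction Is a $(1+\varepsilon)$-System

Let $A$ be a base of a set $X$, and let $O\subseteq X$ be independent. We must show that $|O|\le(1+\varepsilon)|A|$. This is immediate if $|A|=q^h$, so assume that $|A|<q^h$.

Call a constraint $F$ *tight* if $|A\cap F|=\operatorname{cap}(F)$. Let $\mathcal T$ consist of the tight constraints of positive height that are not proper descendants of a tight constraint. Let $U$ be their union. Since $A$ is maximal in $X$, we have $O\setminus A\subseteq U$.

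Put $\Sigma=\sum_{F\in\mathcal T}\operatorname{cap}(F)$. Let $\mu(F)$ be the capacity of a child of $F$, and note that $\mu(F)\le\operatorname{cap}(F)/b$.

**Routes.** Suppose that $e\in[s,L]$. Starting at $[s,L]$ and repeatedly passing to the child that contains $e$ gives a unique sequence of boxes ending at height $0$. The node of $s$, followed by the nodes of these boxes, is a downward path in the gluing graph. We call it the *route* from $s$ to $e$.

Consider the $\Sigma$ pairs $(F,e)$ with $F\in\mathcal T$ and $e\in A\cap F$. Each has a route from the site of $F$ to $e$. Weight every edge by the number of pairs whose route uses it. The total weight is at most $h\Sigma$. Every edge of positive weight lies on an upward path from the node of an element of $A$, so there are at most $|A|(q+\dots+q^h)\le Q$ such edges.

Apply Lemma 4 to these weights. Let $\operatorname{lost}(F)$ count the pairs $(F,e)$ whose route uses an edge that is not held. Then
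$$\sum_{F\in\mathcal T}\operatorname{lost}(F)\le\eta h\Sigma=\Sigma/b.\tag{2}$$

A route is *clean* if each of its edges is held by its lower endpoint. If a node $u=v^\beta$ holds its edge to $v$, we call the point $p(v,\beta)$ the *anchor* of $u$.

**Active lines.** Let $F\in\mathcal T$ have site $s$ and node $u$. All lines of $F$ are *active in $F$*, with the following exceptions.

- If $u$ holds its edge to $u^\beta$, then the lines in $\beta$ are inactive.
- If $u$ has an anchor $a_0$ and $F\ne[s,a_0]$, then the lines through $a_0$ are inactive.

At most one of these cases applies. By the incidence properties of blocks and classes, and since two points share at most one line, $F$ has at most one inactive line.

Call a pair $(s,L)$ *active* if $L$ is active in some member of $\mathcal T$ with site $s$. For such a pair, let $C(s,L)$ be the set of elements of $A\cap[s,L]$ whose route from $s$ is clean. Finally, let $x(F)$ be the sum of $|C(s,L)|$ over the lines $L$ active in $F$.

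**Lemma 6.** *For every $F\in\mathcal T$, $\;x(F)\ge\operatorname{cap}(F)-\mu(F)-\operatorname{lost}(F)$.*

*Proof.* At most $\mu(F)$ of the $\operatorname{cap}(F)$ elements of $A\cap F$ belong to the child of an inactive line. Consider any other element whose route uses only held edges. The first edge of the route is not held by its upper endpoint, because the line is active. It is thus held by its lower endpoint. This node cannot also hold the second edge, so the second edge too is held by its lower endpoint. Continuing in this way shows that the route is clean. ∎

The next lemma is the reason that the errors of different levels do not add up.

**Lemma 7.** *The sets $C(s,L)$ of distinct active pairs are disjoint.*

*Proof.* Suppose that $e\in C(s,L)\cap C(s',L')$, where $s$ is no higher than $s'$. Read upward from the node of $e$, both routes always follow the edge held by the current node. Thus, the first is an initial segment of the second. Also, the lines of $s$ followed by $L$ form a prefix of the line sequence of $e$, and the same holds for $s'$ and $L'$. If the heights are equal, it follows that $(s,L)=(s',L')$.

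Otherwise, the sequence of boxes from $[s',L']$ to $e$ contains a box with site $s$. The route enters the node of $s$ by the edge that this node holds. So the node has an anchor $a_0$, and the box is $[s,a_0]$. Its child containing $e$ is $[s,L]$, and hence $a_0\in L$.

At site $s$, a line through the anchor can be active only in $[s,a_0]$. Therefore, $[s,a_0]\in\mathcal T$. But $[s,a_0]$ is a proper descendant of the tight constraint in which $L'$ is active, contradicting the definition of $\mathcal T$. ∎

**Lemma 8.** $\Sigma\le8|A|$.

*Proof.* Every line lies in one class. By Lemma 7, the sum of $x(F)$ over the bundles of $\mathcal T$ is thus at most $|A|$.

For the boxes, fix a site $s$ of height $j\ge1$. Let $x_L=|C(s,L)|$ if $(s,L)$ is active, and $x_L=0$ otherwise. Since $A$ respects the bundles, Lemma 3 applies with $z=bc^{j-1}$. Use it with $T=\{a:[s,a]\in\mathcal T\}$ and sum over the sites. By Lemma 7 again, the sum of $x(F)-b\mu(F)$ over the boxes of $\mathcal T$ is at most $|A|$.

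A bundle obeys $\operatorname{cap}(F)-\mu(F)\ge\operatorname{cap}(F)/2$. Since $c=3b$, a box obeys $\operatorname{cap}(F)-(b+1)\mu(F)\ge\operatorname{cap}(F)/2$. Lemma 6 and (2) now give $\Sigma/2-\Sigma/b\le2|A|$, and the lemma follows. ∎

**Lemma 9.** $|O|\le(1+\varepsilon)|A|$.

*Proof.* We cover $U$ by three kinds of constraints:

1. the bundles of $\mathcal T$;
2. the boxes $[s,L]$ of active pairs that are not active in any bundle of $\mathcal T$;
3. for each box of $\mathcal T$, the child of its inactive line, if it has one.

By Lemma 6, a bundle $F$ of the first kind has capacity at most $x(F)+\mu(F)+\operatorname{lost}(F)$.

The capacity of a box of the second kind exceeds $|C(s,L)|$ by a non-negative amount, and $L$ is active in some box $F\in\mathcal T$. Over all active lines of such an $F$, these excesses sum to at most
$$d\mu(F)-x(F)\le2\mu(F)+\operatorname{lost}(F),$$
by Lemma 6 and $d=c+1$. The third kind costs at most a further $\mu(F)$ for each box $F\in\mathcal T$.

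In these bounds each $|C(s,L)|$ is counted once, and by Lemma 7 these numbers sum to at most $|A\cap U|$. Since $O$ respects all capacities,
$$|O\cap U|\le|A\cap U|+\sum_{F\in\mathcal T}\bigl(3\mu(F)+\operatorname{lost}(F)\bigr)\le|A\cap U|+\frac{4\Sigma}b\le|A\cap U|+\varepsilon|A| .$$
The last two steps use (2) and Lemma 8. The lemma follows because $O\setminus U\subseteq A\setminus U$. ∎

*Proof of Theorem 1.* For each power of two $K$, let $h_K=\lfloor\log n/(10b\log q)\rfloor$, where $q$ depends on $K$ as above. Whenever $h_K\ge1$, build the system with parameters $K$ and $h_K$. It has at most $\sqrt n$ elements, and there are at most $1+\log_2n\le\sqrt n$ such values of $K$. Take the direct sum of these systems, and add unconstrained elements to reach size $n$. By Lemma 9, the result is a $(1+\varepsilon)$-system.

Given any $K$, round it up to a power of two. Every $K$-extendible surrogate has distortion
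$$D\ge\Bigl(1+\frac1{6b}\Bigr)^{h_K}\ge\frac12\Bigl(1+\frac1{6b}\Bigr)^{\log n/(10b\log q)} .$$
The first inequality is trivial if $h_K=0$, and is otherwise Lemma 5 applied to the corresponding summand. It remains to note that $b=O(1/\varepsilon)$ and $\log q=O(\varepsilon^{-1}\log(2K/\varepsilon))$. ∎

## 5 Mixing Greedy: An Algorithm for Almost-Matroids

In this section we prove Theorem 3. Local search for matroids exchanges one element at a time, but in a $(1+\varepsilon)$-system a single insertion may force many removals. MixingGreedy instead exchanges pieces large enough to absorb this error, and lets the greedy algorithm perform the exchange.

Let $k=1+\varepsilon$ and $t=\lceil\varepsilon^{-1/3}\rceil$. By subtracting $f(\varnothing)$, we may assume that $f(\varnothing)=0$. Let $\mathrm{OPT}$ be the optimal value.

Replacing each element by parallel copies, of which an independent set may use at most one, preserves the property of being a $k$-system. We make two copies of every element and evaluate $f$ on the underlying elements. Every independent set is then disjoint from some optimal solution.

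For $s\ge0$, let $p_s=(1-1/t)^s$, and let $R_s$ contain each element independently with probability $p_s$. With $T=\lceil t\ln t\rceil$, define
$$F_s(S)=\mathbb E[f(S\cap R_s)],\qquad\alpha_s=\frac1t\prod_{i=0}^s\Bigl(1+\frac{p_i}t\Bigr)^{-1},\qquad\bar g=\sum_{s=0}^T\alpha_sF_s .$$
Note that $\sum_{s\le T}\alpha_s=O(\log t)$.

The algorithm uses the function $g$ obtained from $\bar g$ by replacing each expectation with an average over $\mathrm{poly}(n,t)$ samples, drawn once. This function is monotone and submodular, and $g(\varnothing)=0$. By Hoeffding's inequality and a union bound, with probability at least $1-1/t$,
$$|g(S)-\bar g(S)|\le\mathrm{OPT}/t^2\quad\text{whenever $S$ is a union of two independent sets.}\tag{3}$$
We condition on (3). In particular, $G:=\max_{S\in\mathcal I}g(S)=O(\log t)\cdot\mathrm{OPT}$.

> **Algorithm 1: MixingGreedy**
>
> 1. Let $A\gets\varnothing$, and repeat Steps 2–5 for $t^3$ iterations.
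> 2. Run greedy on $t$ parallel copies of $\mathcal N\setminus A$ with the objective $\sum_jg(B_j\mid A)$, where $B_j$ is the set of elements whose $j$-th copy is chosen.
> 3. Place each element of $A$ independently in a uniformly random one of $Y_1,\dots,Y_t$.
> 4. Choose $i,j\in[t]$ uniformly and independently. List $A\setminus Y_i$, then $Y_i$, then $B_j$, each according to a fixed order of $\mathcal N$. Let the weight $w_i(e)$ of a listed element be its marginal under $g$ with respect to its predecessors.
> 5. Replace $A$ by the output $C_{ij}$ of greedy on $A\cup B_j$ with these weights.
> 6. Return the best set $A$ encountered, as measured by $f$.

The sets $B_j$ are disjoint, and their union $B$ is independent and disjoint from $A$. Letting $j$ vary defines $w_i$ on all of $A\cup B$. On $B$, it does not depend on $i$.

For non-negative weights $w$, write $X_{>\theta}=\{e\in X:w(e)>\theta\}$ and $\rho_w(X)=\int_0^\infty\rho(X_{>\theta})\,d\theta$. The following claim is the standard analysis of greedy (Jenkyns, 1976; Fisher et al., 1978). We recall the proof because our $k$ is not an integer.

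**Claim 1.** *(a) Greedy on $X$ with weights $w$ returns a set of weight at least $\rho_w(X)/k$. (b) If $H$ is monotone and submodular with $H(\varnothing)=0$, then the output $S$ of greedy obeys $H(C\mid S)\le kH(S)$ for every independent set $C$.*

*Proof.* In (a), if $S$ is the output, then $S_{>\theta}$ is a base of $X_{>\theta}$. In (b), weight each element of $S$ by its marginal when chosen, and each $e\in C\setminus S$ by $H(e\mid S)$. The greedy rule makes $S_{>\theta}$ a base of $(S\cup C)_{>\theta}$. In both cases, apply Definition 1 and integrate over $\theta$. ∎

The next lemma takes the place of the exchange properties of matroids.

**Lemma 10.** *(a) For all sets $Z,W_1,\dots,W_m$,*
$$\sum_j\rho(Z\cup W_j)\ge(m-1)\rho(Z)+\rho\Bigl(Z\cup\bigcup_jW_j\Bigr)\Big/k .$$
*(b) If $A$ and $B$ are independent, and $A_1,\dots,A_t\subseteq A$ have empty intersection, then*
$$\sum_i\rho(A_i\cup B)\ge|B|+(1-2\varepsilon)\sum_i|A_i| .$$

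*Proof.* For (a), extend a largest independent set $C\subseteq Z$ to a base $C'$ of the whole union. The left side is at least $m|C|+|C'\setminus C|=(m-1)|C|+|C'|$.

For (b), let $\delta(S)=\rho(S\cup B)-|S|$ for $S\subseteq A$. Given $S,S'\subseteq A$, apply (a) with $Z=(S\cap S')\cup B$, $W_1=S$ and $W_2=S'$. Since $S\cup S'$ is independent and $1/k\ge1-\varepsilon$, we get
$$\delta(S)+\delta(S')\ge\delta(S\cap S')-\varepsilon|S\cup S'| .$$
Sum this over $i=2,\dots,t$ with $S=A_1\cap\dots\cap A_{i-1}$ and $S'=A_i$. The claim follows from $|S\cup S'|\le|A_{i-1}|+|A_i|$ and $\delta(\varnothing)=|B|$. ∎

Now fix one iteration. Define its *gain* $\Gamma=\sum_jg(B_j\mid A)$ and its *loss* $\Lambda=\sum_ig(Y_i\mid A\setminus Y_i)$.

**Lemma 11.** $\sum_{i,j}\bigl(g(C_{ij})-g(A)\bigr)\ge\Gamma-\Lambda-5\varepsilon t^2G$.

*Proof.* Submodularity and Claim 1(a) give $g(C_{ij})\ge w_i(C_{ij})\ge\rho_{w_i}(A\cup B_j)/k$. Also, $\rho_{w_i}(A)=w_i(A)=g(A)$. Integrating Lemma 10(a) over the level sets of $w_i$ yields
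$$\sum_j\rho_{w_i}(A\cup B_j)\ge(t-1)g(A)+\rho_{w_i}(A\cup B)/k .$$

Next, apply Lemma 10(b) to the sets $A_i=\{e\in A\setminus Y_i:w_i(e)>\theta\}$ and to $B_{>\theta}$, which does not depend on $i$. We have $w_i(B)=\Gamma$ and $w_i(A\setminus Y_i)=g(A\setminus Y_i)$. Integration therefore gives
$$\sum_i\rho_{w_i}(A\cup B)\ge\Gamma+(1-2\varepsilon)\bigl(t\,g(A)-\Lambda\bigr).$$

Together, these inequalities imply $k^2\sum_{i,j}g(C_{ij})\ge t^2g(A)+\Gamma-\Lambda-2\varepsilon tG$. The lemma follows since $k^2\le1+3\varepsilon$ and $g(C_{ij})\le G$. ∎

It remains to show that the gain exceeds the loss as long as $f(A)$ is small.

**Lemma 12.** *Given $A$, $\;\Gamma-\mathbb E[\Lambda]\ge\bigl(1-1/e-O(\frac{\log t}t)\bigr)\mathrm{OPT}-f(A)$.*

*Proof.* Let $O$ be an optimal solution disjoint from $A$, and choose $j$ with $g(B_j\mid A)\le\Gamma/t$. Claim 1(b), applied to the $j$-th copy of $O$, gives $g(O\mid A\cup B_j)\le k\Gamma$. Hence, $g(O\mid A)\le(k+1/t)\Gamma$. Since $g(O\mid A)\le G$, we obtain $\Gamma\ge g(O\mid A)-O(G/t)$.

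By (3), replacing $g$ with $\bar g$ in $g(O\mid A)-\mathbb E[\Lambda]$ changes this quantity by $O(\mathrm{OPT}/t)$. The set $A\setminus Y_i$ keeps each element of $A$ independently with probability $1-1/t$. The expected loss under $\bar g$ is thus
$$t\sum_{s=0}^T\alpha_s\bigl(F_s(A)-F_{s+1}(A)\bigr).$$

Keeping each element of a set independently with probability $p$ retains, in expectation, at least a $p$ fraction of its value under a non-negative submodular function (Feige et al., 2011). The sets $O\cap R_s$ and $A\cap R_s$ are independent random variables, so we may apply this fact to $f(\,\cdot\mid A\cap R_s)$. Using also monotonicity, we get
$$\bar g(O\mid A)\ge\sum_{s=0}^T\alpha_sp_s\bigl(\mathrm{OPT}-F_s(A)\bigr).$$

The coefficients obey $(t+p_0)\alpha_0=1$ and $(t+p_s)\alpha_s=t\alpha_{s-1}$ for $s\ge1$. When we subtract the expected loss from the last bound, the sums telescope to at least $(1-t\alpha_T)\mathrm{OPT}-f(A)$. Finally,
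$$-\ln(t\alpha_T)=\sum_{s=0}^T\ln\Bigl(1+\frac{p_s}t\Bigr)\ge\Bigl(1-\frac1t\Bigr)\sum_{s=0}^T\frac{p_s}t\ge\Bigl(1-\frac1t\Bigr)^2,$$
so $t\alpha_T\le1/e+O(1/t)$. ∎

*Proof of Theorem 3.* The algorithm runs in polynomial time and keeps $A$ independent. Let $A'$ be the set that follows $A$. Since $\varepsilon t^2=O(1/t)$, Lemmata 11 and 12 give
$$t^2\,\mathbb E[g(A')-g(A)]\ge\Bigl(1-\frac1e-O\Bigl(\frac{\log t}t\Bigr)\Bigr)\mathrm{OPT}-\mathbb E[f(A)].$$
Average this over the $t^3$ iterations. The left side telescopes to at most $G/t$. Hence, the best set encountered has expected value at least $(1-1/e-O(\log t/t))\mathrm{OPT}$. Removing the conditioning on (3) costs at most $\mathrm{OPT}/t$. ∎

## A Extendible Systems Far from Matroid Intersections

In this appendix we prove Theorem 2. We first build a $2$-extendible system in which every element lies in $t$ sets of constant rank. With fewer than $t$ matroids, one matroid must be responsible for two of these sets. We then show that this forces the rank of a random set to collapse.

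Let $t$ be a large integer, and put $M=t^{27}$, $n=tM^2=t^{55}$ and $r=t^8$. A *label* is a pair in $[t]\times[M]$, and its first entry is its *coordinate*. Each of the $n$ elements receives one uniformly random label in every coordinate, independently. For a set $J$ of labels, let $d_e(J)$ be the number of labels of $e$ in $J$, and let
$$\operatorname{ex}(J)=\sum_{e\in\mathcal N}(d_e(J)-2)^+ .$$
Let $U_y$ be the set of elements having the label $y$.

**Lemma 13.** *For large $t$, the labels can be chosen so that (a) $\operatorname{ex}(J)\le29|J|$ whenever $|J|\le2r$, and (b) $1\le|U_y\cap U_{y'}|\le2t$ whenever $y$ and $y'$ have different coordinates.*

*Proof.* If $|J|=j\le2r$, then $\Pr[d_e(J)\ge i]\le(j/M)^i$. Hence,
$$\mathbb E[t^{\operatorname{ex}(J)}]\le\Bigl(1+\sum_{i\ge3}(j/M)^it^{i-2}\Bigr)^n\le\exp(2ntj^3/M^3)\le\exp(16/t)\le2 .$$
There are at most $t^{28j}$ such sets $J$. By Markov's inequality, (a) fails with probability at most $\sum_{j\ge1}2t^{-j}=o(1)$.

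Each of the at most $t^{56}$ numbers in (b) is binomial with mean $t$. By the Chernoff bound, (b) also fails with probability $o(1)$. ∎

Fix such labels. For $S\subseteq\mathcal N$, define
$$v_S(J)=\sum_{e\in S}\min\{d_e(J),2\}+\operatorname{ex}(J)-31|J|,\qquad v(S)=\max_{|J|\le2r}v_S(J).$$
Taking $J=\varnothing$ shows that $v(S)\ge0$. Call $S$ independent if $|S|\le r$ and $v(S)=0$. By Lemma 13(a), this defines an independence system.

**Lemma 14.** *This system is $2$-extendible.*

*Proof.* The function $v_S$ is supermodular, because
$$v_S(J)=\sum_{e\in S}d_e(J)+\sum_{e\notin S}(d_e(J)-2)^+-31|J| .$$
Suppose that $|S|\le r+1$ and $v(S)>0$. Every maximizer $J$ obeys $0<2(r+1)-2|J|$, and so $|J|\le r$. The union of two maximizers therefore has size at most $2r$. By supermodularity, their intersection is again a maximizer. Hence, some maximizer $J^*$ is contained in all the others.

Now let $A\subseteq B\in\mathcal I$, $e\notin B$ and $A+e\in\mathcal I$. Start with $S=B+e$, for which $v(S)\le2$. If $v(S)>0$, then $v_{A+e}(J^*)\le0<v_S(J^*)$. Thus, some element of $S\setminus(A+e)$ has a label in $J^*$, and so in every maximizer. Removing it from $S$ decreases the integer $v(S)$.

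After at most two removals, $v(S)=0$. If no removal was needed but $|S|=r+1$, remove any element of $B\setminus A$. Such an element exists because $|A+e|\le r$. ∎

Let $X$ consist of $r$ independent, uniformly random elements of $\mathcal N$.

**Observation 1.** *Every label $y$ obeys $\rho(U_y)\le31$, and $\mathbb E[\rho(X)]\ge r/2$.*

*Proof.* For the first part, take $J=\{y\}$. For the second, Lemma 13(b) gives $|U_y|\le2tM$, so two random elements share a label with probability at most $2t/M$. With probability at least $1-r^2t/M\ge1/2$, no two of the $r$ samples share a label. In this case $|X|=r$ and $v_X(J)\le|J|+29|J|-31|J|\le0$ for all $|J|\le2r$. ∎

*Proof of Theorem 2.* Fix an outcome of the surrogate. By adding free matroids, we may assume that it is an intersection of exactly $t-1$ matroids. Let $\psi(S)=\rho'(\pi^{-1}(S))$.

For each label $y$, fix a largest common independent set $B_y\subseteq\pi^{-1}(U_y)$. Every copy in $\pi^{-1}(U_y)$ is spanned by $B_y$ in at least one matroid. An element has $t$ labels. Thus, for each of its copies, there are two of these labels $y,y'$, in coordinates $i<j$, and a matroid $\ell$ in which both $B_y$ and $B_{y'}$ span the copy. Assign the copy to one such triple $(i,j,\ell)$.

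Let $g_{ij\ell}(S)$ be the rank, in matroid $\ell$, of the copies in $\pi^{-1}(S)$ assigned to $(i,j,\ell)$. These functions are monotone and submodular, and
$$\psi\le\sum_{i,j,\ell}g_{ij\ell},\qquad g_{ij\ell}(U_y)\le|B_y|=\psi(U_y)\ \text{ for $y$ in coordinate $i$ or $j$.}$$

Fix $g=g_{ij\ell}$. Let $\psi_i$ and $\psi_j$ be the averages of $\psi(U_y)$ over the labels of coordinates $i$ and $j$, respectively. Put $p=t^4$. Draw labels $y_1,\dots,y_p$ of coordinate $j$ uniformly and independently, and let $Z=U_{y_1}\cup\dots\cup U_{y_p}$. For a uniformly random element $e$, submodularity gives
$$\mathbb E[g(X)]\le\mathbb E[g(Z)]+r\,\mathbb E[g(e\mid Z)]\le p\,\psi_j+r\,\mathbb E[g(e\mid Z)].$$

To bound the last term, draw one more uniform label $y_0$ of coordinate $j$, and a uniform label $y$ of coordinate $i$. For $s=0,\dots,p$, draw $e_s$ uniformly from $U_y\cap U_{y_s}$. The element $e_0$ is independent of $Z$. By Lemma 13(b), it takes every value with probability at least $1/(2tM^2)=1/(2n)$.

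Given $y$, the elements $e_0,\dots,e_p$ are independent and identically distributed in $U_y$. Their successive expected marginals are therefore non-increasing, and sum to at most $g(U_y)$. Since $e_1,\dots,e_p\in Z$, we obtain
$$\mathbb E[g(e\mid Z)]\le2\,\mathbb E[g(e_0\mid Z)]\le2\,\mathbb E[g(e_0\mid\{e_1,\dots,e_p\})]\le2\psi_i/p .$$
Thus, $\mathbb E[g(X)]\le t^4(\psi_j+2\psi_i)$.

Sum this over the at most $t^3$ triples, take the expectation over the surrogate, and multiply by $\lambda$. If the distortion is at most $D$, then Observation 1 yields
$$t^8/2\le\mathbb E[\rho(X)]\le\mathbb E[\varphi(X)]\le3t^7\max_y\varphi(U_y)\le93\,t^7D .$$
Therefore, $D\ge t/186=n^{1/55}/186$. ∎
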